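\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\set}[1]{\left\{ #1 \right\}}

\title{Tight Bounds for Coloring and Vertex Cover\\ in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Khoury and Paz proved that $\Omega(n^2/\log^2 n)$ rounds are needed in the CONGEST model to find a minimum vertex cover, a maximum independent set or an optimal coloring, and to approximate the chromatic number $\chi$ within a factor of $4/3-\eps$. We strengthen the coloring bound and give matching algorithms for all of these problems.

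For every constant $q\geq 3$, we show that coloring a $q$-colorable graph with $2q-2$ colors requires $\Omega(n^2/\log^2 n)$ rounds, even with randomization and on graphs of constant diameter. The bound therefore holds for $4$-coloring a $3$-colorable graph, and for approximating $\chi$ within any constant factor below $2$. The number of colors cannot be increased: we compute a $(2\chi-1)$-coloring of any graph deterministically in $O(n^{8/5})$ rounds.

The number of rounds cannot be increased either. We compute a minimum vertex cover, a maximum independent set and a $\chi$-coloring deterministically in $O(n^2/\log^2 n)$ rounds, so each of these problems has complexity $\Theta(n^2/\log^2 n)$. Our algorithms use the unrestricted local computation that the model allows.
\end{abstract}

\section{Introduction}

In the CONGEST model, the $n$ nodes of a network solve a problem on their own communication graph, sending $O(\log n)$ bits over each edge in each round. Any graph problem can be solved by collecting the graph at one node, which takes $O(n^2/\log n)$ rounds if neighborhoods are sent as $n$-bit vectors. Censor-Hillel, Khoury and Paz~\cite{CKP17} showed that for several classical problems one cannot do much better. They proved a lower bound of $\Omega(n^2/\log^2 n)$ rounds for minimum vertex cover, for maximum independent set, and for coloring a graph with the optimal number $\chi$ of colors. Their bound also applies to approximating $\chi$ within a factor of $4/3-\eps$.

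This result leaves two questions. How far from optimal may a solution be before the problem stops being nearly quadratic? And which of $n^2/\log n$ and $n^2/\log^2 n$, if either, is the true complexity? To our knowledge, neither the factor $4/3$ nor the logarithmic gap has been improved since. We answer the first question for coloring, and the second for all three problems.

Our first result is that \textbf{for every constant $q\geq3$, coloring a $q$-colorable graph with $2q-2$ colors requires $\Omega(n^2/\log^2 n)$ rounds} (Section~\ref{sec:lower}). This holds for randomized algorithms, on graphs of constant diameter, and also for the task of distinguishing $\chi\leq q$ from $\chi\geq 2q-1$. It raises the hardness of approximating $\chi$ from $4/3-\eps$ to $2-\eps$, for every constant $\eps>0$, with no loss in the order of the round bound. The first case is $4$-coloring a $3$-colorable graph. The best earlier bound that we know for it is $\Omega(n)$, which comes from the LOCAL model and needs graphs of linear diameter~\cite{CdG24}.

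Next, we show that \textbf{minimum vertex cover, maximum independent set and $\chi$-coloring can be solved exactly in $O(n^2/\log^2 n)$ rounds} (Section~\ref{sec:upper}). The algorithms are deterministic and allow polynomially bounded node weights. Like the algorithm that collects the graph, they use exponential local computation. Hence the lower bounds of~\cite{CKP17} for these problems, and ours for constant $q$, are tight up to constant factors. We also match the lower bound of~\cite{CKP17} for deciding $q$-colorability as a function of both $n$ and $q$, for $3\leq q\leq\sqrt{n/\log n}$.

Finally, we show that a single additional color makes the problem polynomially easier: $2\chi-1$ colors can be reached deterministically in $O(n^{8/5})$ rounds (Section~\ref{sec:threshold}). Altogether, for constants $c\geq q\geq 3$, the deterministic and randomized complexities of $c$-coloring a $q$-colorable graph are
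\[
\Theta(n^2/\log^2 n)\quad\text{if } c\leq 2q-2,
\qquad\qquad
O(n^{8/5})\quad\text{if } c\geq 2q-1 .
\]

\subsection{The Challenge}

The lower bounds of~\cite{CKP17} embed a Set Disjointness instance with $\Theta(n^2)$ bits in a graph whose two sides are joined by $O(\log n)$ edges. A solution selects one index of the instance on each side. The cut, built from the bit-gadget of~\cite{ACK16}, forces the two indices to agree, and an input-dependent edge forbids each index at which the input is $0$. We keep this outline. The difficulty is that a coloring with almost twice the necessary number of colors need not respect gadgets that were designed for exact colorings.

We represent a Boolean variable by the graph $K_q\times K_q$, and a constraint by $K_q\times K_q\times K_q$. Brakensiek and Guruswami~\cite{BG16} showed that a $(2q-2)$-coloring of such a product singles out one coordinate, and used this to prove NP-hardness. The cases that we need have short proofs, which we include. These gadgets do not suffice, because they spend new nodes on every constraint, whereas we need $\Theta(n^2)$ input-dependent constraints on $n$ nodes. The input has to be encoded by edges alone. The natural set of edges saying that two variables are not both $1$ fails, since the two variables may use the palette in different ways.

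We overcome this by redundancy. Indices are points of a finite plane, and selecting a point sets to $1$ the variables of $2q^2$ affine lines through it. By the pigeonhole principle, two of these variables use the palette similarly enough for the edges between them to create a conflict. Two points share at most one line, so the edges that forbid one point do not interfere with selecting another.

For the upper bound, the obstacle is that a graph with a bridge may need $\Omega(n^2/\log n)$ rounds to be collected. We decompose the graph along cuts of fewer than $\frac12\log n$ edges. Within a piece, every node has $\Omega(\log n)$ edge-disjoint paths to a leader, which speeds up the collection by a logarithmic factor. Across a cut, a dynamic programming table with $\sqrt n$ entries summarizes everything on one side. For coloring, the obvious table has size $q^{\Theta(\log n)}$, and we reduce it with the rank bound of Jansen and Nederlof~\cite{JN19}.

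\subsection{Additional Related Work}

\noindent\textbf{Optimization in the CONGEST Model:}
The bounds of~\cite{CKP17} appear in journal form in~\cite{ACKP21}. Bachrach et al.~\cite{BCD19} obtained near-quadratic bounds for further problems, including minimum dominating set. Efron, Grossman and Khoury~\cite{EGK20} proved an $\Omega(n^2/\log^3 n)$ bound for $(3/4+\eps)$-approximating maximum independent set. Censor-Hillel~\cite{Cen26} recently gave a $(1+\eps)$-approximation of minimum vertex cover in $O(n\log n/\eps)$ rounds. That algorithm is the closest to ours: it also makes a sparse subgraph known to all nodes, and uses it to partition the graph and to schedule the collection of each part. It pays for the edges between parts in the approximation ratio, whereas we must handle them exactly.

\medskip
\noindent\textbf{Approximate Coloring:}
In the LOCAL model, Coiteux-Roy et al.~\cite{CdG24} showed that for constants $c\geq q\geq2$, $c$-coloring a $q$-colorable graph takes $\tilde\Theta(n^{1/\alpha})$ rounds, where $\alpha=\lfloor (c-1)/(q-1)\rfloor$. We use their ``hiding trick'' to save one color in Section~\ref{sec:threshold}. In the sequential setting, NP-hardness was proved for $4$-coloring $3$-colorable graphs in~\cite{KLS00}, for $2q-2$ colors in~\cite{BG16}, and for $2q-1$ colors in~\cite{BBKO21}. The last paper also develops the general theory of reductions by product gadgets.

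\medskip
\noindent\textbf{Small Edge Cuts:}
Our decomposition combines sparse connectivity certificates~\cite{NI92,Thu97} with Gomory--Hu trees~\cite{GH61}. Dynamic programming over a tree of small edge cuts is a familiar tool in parameterized algorithms (see, e.g.,~\cite{GKS15}).

\section{Preliminaries}

The network is a connected simple graph $G=(V,E)$ on $n$ nodes, with unique identifiers of $O(\log n)$ bits. Local computation is unrestricted. Randomized algorithms may use shared randomness and must succeed with probability at least $2/3$. For our lower bounds, a decision algorithm only needs to make all nodes accept a yes-instance and some node reject a no-instance. We write $[q]=\set{1,\ldots,q}$, and a \emph{$c$-coloring} is a proper coloring with colors from $[c]$. Logarithms are in base $2$.

\subsection{Communication Complexity}

In the Set Disjointness problem, Alice holds $x\in\set{0,1}^K$ and Bob holds $y\in\set{0,1}^K$. The strings \emph{intersect} if $x_p=y_p=1$ for some index $p$, and are \emph{disjoint} otherwise. Telling the two cases apart with probability $2/3$ takes $\Omega(K)$ bits of communication, even with shared randomness~\cite{KS92,Raz92}.

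\subsection{Lower Bound Graphs}

We use a gap version of the framework of~\cite{CKP17}.

\begin{definition}\label{def:family}
Let $c\geq q$. Connected graphs $G_{x,y}$, for $x,y\in\set{0,1}^K$, on a common set $V_A\dot\cup V_B$ of $n$ nodes form a \emph{$(q,c)$-family} if:
\begin{enumerate}
\item[(1)] the edges inside $V_A$ depend only on $x$, the edges inside $V_B$ depend only on $y$, and the set $C$ of edges between $V_A$ and $V_B$ is fixed;
\item[(2)] $\chi(G_{x,y})\leq q$ if $x$ and $y$ intersect, and $\chi(G_{x,y})>c$ if they are disjoint.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:simulation}
Suppose that a $T$-round randomized algorithm distinguishes $\chi\leq q$ from $\chi>c$ on a $(q,c)$-family, or finds a $c$-coloring of each $q$-colorable member of the family. Then $(T+1)|C|\log n=\Omega(K)$.
\end{lemma}

\begin{proof}
Alice runs the nodes of $V_A$ and Bob runs the nodes of $V_B$ for $T$ rounds, truncating any message that is too long. This costs $O(T|C|\log n)$ bits. For the decision problem, each player then announces whether one of their nodes rejected.

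For the coloring problem, each player announces whether their nodes produced a $c$-coloring of their side. If both did, the players exchange the colors of the endpoints of $C$, which takes $O(|C|\log n)$ bits as $c<n$. They declare that the strings intersect exactly when the output is a $c$-coloring of $G_{x,y}$. This happens with probability at least $2/3$ on intersecting strings, and never on disjoint ones. In both cases the players solve Set Disjointness.
\end{proof}

\subsection{Broadcasting, Cuts and Routing}\label{sec:tools}

A \emph{word} consists of $O(\log n)$ bits, and information is \emph{public} if all nodes know it. Choices that depend only on public information are made by a fixed rule, so all nodes agree on them without communicating. Our algorithms use the following known results.
\begin{enumerate}
\item[(T1)] Any $M$ words held by the nodes can be made public in $O(M+n)$ rounds, by pipelining on a BFS tree~\cite{Pel00}. A minimum spanning tree can be computed deterministically in $O(n)$ rounds~\cite{KP98}.
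\item[(T2)] (Gomory and Hu~\cite{GH61}.) Every connected graph $H$ has a tree $T_0$ on the same nodes with the following property. Let the capacity of a tree edge $e$ be the number of edges of $H$ between the two components of $T_0-e$. Then the minimum size of a cut of $H$ separating two nodes equals the minimum capacity on the path between them in $T_0$.
\item[(T3)] (Leighton, Maggs and Rao~\cite{LMR94}.) Suppose that packets are assigned simple paths of length at most $d$, and each edge lies on the paths of at most $g$ packets. Then there is a schedule that delivers all packets in $O(g+d)$ steps, with at most one packet crossing each edge in each step.
\end{enumerate}

\section{A Near-Quadratic Lower Bound for Approximate Coloring}\label{sec:lower}

This section proves the following theorem.

\begin{theorem}\label{thm:lower}
Let $3\leq q\leq n^{1/8}$. Any randomized CONGEST algorithm that colors $q$-colorable graphs with $2q-2$ colors, or distinguishes $\chi\leq q$ from $\chi\geq 2q-1$, requires $\Omega(n^2/(q^{14}\log^2 n))$ rounds. This holds even on graphs of diameter at most $12$.
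\end{theorem}

For $0<\eps<1$, the integer $q=\lceil 2/\eps\rceil\geq3$ satisfies $(2-\eps)q\leq 2q-2$. Hence Theorem~\ref{thm:lower} has the following consequence.

\begin{theorem}\label{thm:approx}
For every constant $0<\eps<1$, any randomized CONGEST algorithm that outputs a number between $\chi$ and $(2-\eps)\chi$, or a $\lfloor(2-\eps)\chi\rfloor$-coloring, requires $\Omega(n^2/\log^2 n)$ rounds.
\end{theorem}

We first analyze the gadgets, and then assemble them into a $(q,2q-2)$-family.

\subsection{The Gadgets}

In this subsection, $q\geq3$ and a \emph{coloring} always means a $(2q-2)$-coloring. The graph $K_q^d$ has node set $[q]^d$, and two nodes are adjacent if they differ in every coordinate. We call $K_q^2$ the \emph{grid} and $K_q^3$ the \emph{cube}. A color is \emph{repeated} on a set of nodes if it appears there at least twice, and a set with no repeated color is \emph{rainbow}.

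\medskip
\noindent\textbf{Variables:}
Row $a$ of the grid is $\set{(a,b)\mid b\in[q]}$, and column $b$ is $\set{(a,b)\mid a\in[q]}$. A node outside a row is adjacent to at least one of any two nodes of that row. Thus a color that is repeated on a row appears nowhere else in the grid, and the same holds for columns. In particular, \emph{no color is repeated on two of the $2q$ rows and columns}.

A coloring of the grid has \emph{value $1$} if some row is rainbow, and \emph{value $0$} if some column is rainbow. The \emph{standard} coloring of value $1$ gives $(a,b)$ the color $b$, and the standard coloring of value $0$ gives it the color $a$.

\begin{claim}\label{claim:grid}
Every coloring $g$ of the grid has exactly one value. If the value is $1$, then at least two rows are rainbow, and there are pairwise distinct $a,a',b\in[q]$ with $g(a,b)=g(a',b)$.
\end{claim}

\begin{proof}
Suppose that a row and a column are both rainbow. Their union has $2q-1$ nodes, and any two of these lie in the row, lie in the column, or are adjacent. They would need $2q-1$ colors, so $g$ has at most one value. At most $2q-2$ of the $2q$ rows and columns have a repeated color, so at least two of them are rainbow. Hence $g$ has a value, and if it is $1$ then the number $m$ of rainbow rows is at least $2$.

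In that case, each of the other $q-m$ rows has a color that appears only on it. The rainbow rows therefore use at most $q+m-2$ colors. They contain $m(q-1)$ nodes $(a,b)$ with $a\neq b$, and
\[
m(q-1)-(q+m-2)=(m-1)(q-2)>0 .
\]
So two of these nodes have the same color. They are not adjacent and are not in the same row, so they are in the same column.
\end{proof}

It follows that in a coloring of value $0$ every row has a repeated color, and in a coloring of value $1$ every column has one.

\medskip
\noindent\textbf{Links and exclusions:}
Let $\Gamma$ and $\Gamma'$ be disjoint copies of the grid. We use two sets of edges between them.
\begin{itemize}
\item A \emph{link} joins $(a,b)\in\Gamma$ to $(a',b')\in\Gamma'$ whenever $a\neq a'$ and $b\neq b'$.
\item An \emph{exclusion} joins $(a,b)\in\Gamma$ to $(a',b)\in\Gamma'$ whenever $a,a',b$ are pairwise distinct.
\end{itemize}

\begin{claim}\label{claim:link}
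Standard colorings of equal value are proper on a link. In every coloring of two linked grids, the grids have the same value.
\end{claim}

\begin{proof}
The first part is immediate. Suppose that $\Gamma$ has value $0$ and $\Gamma'$ has value $1$. At least $q$ colors are repeated on rows of $\Gamma$, and at least $q$ are repeated on columns of $\Gamma'$. So some color is repeated both on a row $a$ of $\Gamma$ and on a column $b'$ of $\Gamma'$. It appears at some $(a,b)\in\Gamma$ with $b\neq b'$, and at some $(a',b')\in\Gamma'$ with $a'\neq a$. These nodes are adjacent, a contradiction.
\end{proof}

One exclusion does not prevent both of its grids from having value $1$. Many exclusions together do give a guarantee.

\begin{claim}\label{claim:exclusion}
Standard colorings are proper on an exclusion unless both have value $1$. If every two of $2q^2$ grids are joined by an exclusion, then in every coloring at least one of these grids has value $0$.
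\end{claim}

\begin{proof}
Under standard colorings of values $(0,0)$, $(0,1)$ and $(1,0)$, the endpoints $(a,b)$ and $(a',b)$ of an exclusion edge get the colors $(a,a')$, $(a,b)$ and $(b,a')$, respectively. The two colors differ in each case.

Suppose that all $2q^2$ grids have value $1$. By Claim~\ref{claim:grid}, we can assign to each grid a pair $(b,\gamma)$ such that the color $\gamma$ appears on two nodes of column $b$ other than $(b,b)$. There are only $q(2q-2)<2q^2$ pairs, so two grids $\Gamma,\Gamma'$ get the same pair. Take a node $(a',b)\in\Gamma'$ of color $\gamma$ with $a'\neq b$. One of the two nodes in $\Gamma$ is of the form $(a,b)$ with $a\notin\set{a',b}$, and we have found a monochromatic edge.
\end{proof}

\noindent\textbf{Constraints:}
The cube contains three copies of the grid, which we call its \emph{sections}. They are given by the embeddings
\[
\sigma_1(a,b)=(b,a,a),\qquad \sigma_2(a,b)=(a,b,a),\qquad \sigma_3(a,b)=(a,a,b).
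\]
For a coloring $f$ of the cube, let $f_i=f\circ\sigma_i$. If $f$ colors each node by its $i$-th coordinate, then $f_i$ is standard of value $1$, and the other two sections are standard of value $0$. We show that every coloring gives such a pattern of values. This is the three-dimensional case of the phenomenon found in~\cite{BG16}.

An \emph{$i$-line} is a set of $q$ nodes of the cube that agree outside coordinate $i$. For example, $(*,s,t)$ denotes a $1$-line. The rows of section $i$ are $i$-lines. As in the grid, we have:
\begin{itemize}
\item[$(\star)$] A color that is repeated on an $i$-line does not appear on any node that differs from the line in both of the other coordinates.
\end{itemize}

\begin{claim}\label{claim:lines}
If $f_1$ has value $0$, then no $1$-line is rainbow.
\end{claim}

\begin{proof}
Each line $(*,a,a)$ has a repeated color $\rho_a$, and these $q$ colors are distinct. Suppose that $(*,s,t)$ is rainbow, so $s\neq t$. Applying one permutation of $[q]$ to all three coordinates, we may assume that $(s,t)=(1,2)$. Let $\alpha_r=f(r,1,2)$. By $(\star)$, none of $\rho_3,\ldots,\rho_q$ appears on this line, so
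\[
\alpha_1,\ldots,\alpha_q,\rho_3,\ldots,\rho_q
\]
is a list of all $2q-2$ colors. Hence $\rho_1=\alpha_i$ and $\rho_2=\alpha_j$ for some $i\neq j$.

The node $(i,2,3)$ is adjacent to $(r,1,2)$ for every $r\neq i$. By $(\star)$, it also avoids $\rho_1=\alpha_i$ and every $\rho_a$ with $a\geq4$. Its color is therefore $\rho_3$. Likewise, $(j,3,1)$ is adjacent to $(r,1,2)$ for every $r\neq j$, and avoids $\rho_2=\alpha_j$ and every $\rho_a$ with $a\geq4$. Its color is also $\rho_3$. But these two nodes are adjacent.
\end{proof}

\begin{lemma}\label{lem:cube}
In every coloring $f$ of the cube, exactly one of $f_1,f_2,f_3$ has value $1$.
\end{lemma}

\begin{proof}
We first show that at least one does. Assume that $f_1$ has value $0$. By Claim~\ref{claim:lines}, for all $s,t$ we can choose a color $g(s,t)$ that is repeated on $(*,s,t)$. By $(\star)$, $g$ is a coloring of the grid.

Suppose that $g$ has value $0$. Then each row $s$ of $g$ has a repeated color $\gamma_s$, and these $q$ colors are distinct. Consider any $s$ and any $2$-line $(r_0,*,t_0)$. We can choose $t\neq t_0$ with $g(s,t)=\gamma_s$, and then $r\neq r_0$ with $f(r,s,t)=\gamma_s$. By $(\star)$, $\gamma_s$ is not repeated on this $2$-line. Thus at most $q-2$ colors are repeated on rows of $f_2$. Some row of $f_2$ is then rainbow, so $f_2$ has value $1$. If $g$ has value $1$, the same argument with the second and third coordinates exchanged shows that $f_3$ has value $1$.

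Now suppose that two sections have value $1$. By symmetry, they are $f_1$ and $f_2$. Each has two rainbow rows, so there are $a\neq a'$ for which $(*,a,a)$ and $(a',*,a')$ are rainbow. Let $\alpha_r=f(r,a,a)$ and $\beta_s=f(a',s,a')$. The nodes $(r,a,a)$ and $(a',s,a')$ are adjacent whenever $r\neq a'$ and $s\neq a$. Hence the colors $\alpha_r$ for $r\neq a'$, together with the colors $\beta_s$ for $s\neq a$, are all $2q-2$ colors. It follows that
\[
\beta_a=\alpha_i \ \text{ for some } i\neq a',
\qquad\text{and}\qquad
\alpha_{a'}=\beta_j \ \text{ for some } j\neq a .
\]
Choose $t\notin\set{a,a'}$. The node $(i,j,t)$ is adjacent to $(r,a,a)$ for all $r\neq i$, and to $(a',s,a')$ for all $s\neq j$. Its neighbors thus have every color $\alpha_r$ with $r\neq i$ and every color $\beta_s$ with $s\neq j$. These include $\alpha_{a'}=\beta_j$ and $\beta_a=\alpha_i$, so no color is left for $(i,j,t)$, a contradiction.
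\end{proof}

\subsection{The Family of Graphs}

Let $k=2^h\geq 2q^2$, and let $\F$ be the field with $k$ elements, identified with $\set{0,1}^h$ by a basis over $\F_2$. Fix a set $S\subseteq\F$ of $2q^2$ slopes. For a point $p=(p_1,p_2)\in\F^2$ and $s\in S$, let
\[
\ell_s(p)=p_2-sp_1 .
\]
The pair $(s,\ell_s(p))$ names the affine line of slope $s$ through $p$. If $p\neq p'$, then $\ell_s(p)=\ell_s(p')$ for at most one $s$.

A \emph{constraint} is an equation $v_1+v_2+v_3=1$ over the integers, in $\set{0,1}$-valued variables that need not be distinct. We use the standard fact that such constraints can express circuits (cf.~\cite{Sch78}).

\begin{claim}\label{claim:system}
There is a system $\Phi$ with $O(q^2k)$ variables and constraints, whose variables include distinct inputs $w_1,\ldots,w_{2h}$ and outputs $u_{s,e}$ for $s\in S$, $e\in\F$, with the following property. Every assignment $p\in\F^2$ to the inputs extends to a solution of $\Phi$, and in every such solution $u_{s,e}=1$ if and only if $\ell_s(p)=e$.
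\end{claim}

\begin{proof}
Each $\ell_s$ is linear over $\F_2$, so its $h$ bits are computed by $O(h^2)=O(k)$ AND and NOT gates. Another $O(k)$ gates compute, for each binary string of length at most $h$, whether it is a prefix of $\ell_s(p)$. The gates for the strings of length $h$ are the outputs $u_{s,e}$.

We introduce a variable for each input and each gate. The constraint $o+o+o'=1$ forces $o=0$, and then $v+\bar v+o=1$ expresses negation. A gate $z=v\wedge v'$ is expressed, using negations and three new variables, by
\[
z+r_1+\bar v=1,\qquad z+r_2+\bar v'=1,\qquad r_1+r_3+v'=1 .
\]
Indeed, the unique solution $(z,r_1,r_2,r_3)$ is $(0,0,v',1-v')$ if $v=0$, it is $(0,1,0,0)$ if $v=1$ and $v'=0$, and it is $(1,0,0,0)$ if $v=v'=1$.
\end{proof}

\noindent\textbf{The fixed graph construction:}
The side $V_A$ consists of the following parts.
\begin{enumerate}
\item A grid $\Gamma_A(v)$ for each variable $v$ of $\Phi$.
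\item A cube for each constraint $v_1+v_2+v_3=1$ of $\Phi$. For $i=1,2,3$, section $i$ of this cube is linked to $\Gamma_A(v_i)$.
\item A \emph{hub} node, adjacent to the node $(2,2)$ of each grid $\Gamma_A(v)$.
\end{enumerate}
An edge that is prescribed more than once is included once. The side $V_B$ is a second copy of this graph, with grids $\Gamma_B(v)$. The cut $C$ consists of a link between $\Gamma_A(w_i)$ and $\Gamma_B(w_i)$ for each $i\in[2h]$.

\medskip
\noindent\textbf{Adding edges for the strings $x$ and $y$:}
Let $K=k^2$, and index the strings by the points of $\F^2$. For each point $p$ with $x_p=0$, we add an exclusion between every two of the $2q^2$ grids
\[
\Gamma_A\bigl(u_{s,\ell_s(p)}\bigr),\qquad s\in S .
\]
For each $p$ with $y_p=0$, we do the same with the grids $\Gamma_B(u_{s,\ell_s(p)})$. The resulting graph is $G_{x,y}$.

\begin{lemma}\label{lem:family}
If $x$ and $y$ intersect, then $\chi(G_{x,y})\leq q$. If they are disjoint, then $\chi(G_{x,y})\geq 2q-1$.
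\end{lemma}

\begin{proof}
Suppose that $x_p=y_p=1$, and take a solution of $\Phi$ with input $p$. On both sides, give the grid of each variable the standard coloring of that variable's value. Color the cube of a constraint $v_1+v_2+v_3=1$ by the coordinate $i$ for which $v_i=1$. Give the hubs color $1$; all their neighbors have color $2$. Every link joins standard colorings of equal value, so it is properly colored. An exclusion that was added for a point $p'$ has $p'\neq p$, so at most one of the variables $u_{s,\ell_s(p')}$ equals $1$. By Claim~\ref{claim:exclusion}, it is properly colored too. We have used only the colors in $[q]$.

Conversely, suppose that $G_{x,y}$ has a $(2q-2)$-coloring. Assign to each variable $v$ the value of $\Gamma_A(v)$. By Claim~\ref{claim:link} and Lemma~\ref{lem:cube}, this is a solution of $\Phi$. The values of the grids $\Gamma_B(v)$ are a solution as well, and the links of the cut force the two solutions to have the same input $p$. By Claim~\ref{claim:system}, all the grids $\Gamma_A(u_{s,\ell_s(p)})$ and $\Gamma_B(u_{s,\ell_s(p)})$ have value $1$. By Claim~\ref{claim:exclusion}, this is impossible if $x_p=0$ or $y_p=0$. Hence the strings intersect.
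\end{proof}

\begin{proofof}{Theorem~\ref{thm:lower}}
The construction has at most $c_0q^5k$ nodes, for an absolute constant $c_0$. Let $k$ be the largest power of $2$ with $c_0q^5k\leq n$. Then $k=\Omega(n/q^5)$, and $k\geq 2q^2$ for large $n$ because $q\leq n^{1/8}$. We attach leaves to the hub of $V_A$ to reach exactly $n$ nodes, which does not affect Lemma~\ref{lem:family}.

Since $q\geq 3$, any two nodes of a grid or of a cube have a common neighbor. The node $(1,1,1)$ of each cube is adjacent to the node $(2,2)$ of a variable's grid, so every node is within distance $4$ of the hub of its side. The two hubs are joined by a path of length $4$ through $(2,2)\in\Gamma_A(w_1)$ and $(1,1),(2,2)\in\Gamma_B(w_1)$. Hence the diameter is at most $12$.

By Lemma~\ref{lem:family}, the graphs form a $(q,2q-2)$-family, with $K=\Omega(n^2/q^{10})$ and $|C|\leq 2q^4\log n$. Lemma~\ref{lem:simulation} now gives the bound $\Omega(n^2/(q^{14}\log^2 n))$.
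\end{proofof}

\section{Matching Upper Bounds for NP-Hard Problems}\label{sec:upper}

We now show that the exact problems can be solved within the same number of rounds.

\begin{theorem}\label{thm:upper}
There are deterministic CONGEST algorithms that compute each of the following in $O(n^2/\log^2 n)$ rounds:
\begin{enumerate}
\item[(a)] a minimum weight vertex cover and a maximum weight independent set, for nonnegative integer node weights bounded by a polynomial in $n$;
\item[(b)] the chromatic number $\chi$ and a $\chi$-coloring.
\end{enumerate}
\end{theorem}

By the lower bounds of~\cite{CKP17}, these problems have deterministic and randomized complexity $\Theta(n^2/\log^2 n)$. So do the problems of Theorem~\ref{thm:approx}, and those of Theorem~\ref{thm:lower} for constant $q$.

\subsection{Collecting the Well-Connected Parts}

Consider a partition of $V$ into nonempty \emph{bags} $X_i$, indexed by the nodes $i$ of a rooted tree. Let $V_i$ be the union of the bags in the subtree of $i$, and let $\partial_i$ be the set of edges of $G$ with exactly one endpoint in $V_i$. We call this a \emph{$\lambda$-decomposition} if $|\partial_i|<\lambda$ for every $i$. The \emph{leader} of a bag is its node of smallest identifier.

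\begin{lemma}\label{lem:collect}
For every integer $1\leq\lambda\leq n$, there is a deterministic algorithm that takes
\[
O\left(\lambda n+\frac{n^2}{\lambda\log n}\right)
\]
rounds, after which a $\lambda$-decomposition and all edges between different bags are public, and the leader of each bag $X_i$ knows $G[X_i]$.
\end{lemma}

\begin{proof}
We first build a sparse certificate, as in~\cite{NI92,Thu97}. For $j=1,\ldots,\lambda$, let $F_j$ be a maximal spanning forest of $G-(F_1\cup\dots\cup F_{j-1})$. To find it, give weight $1$ to the edges of the earlier forests and weight $0$ to the others, and keep the edges of weight $0$ in a minimum spanning tree. By (T1), the graph $H=F_1\cup\dots\cup F_\lambda$ is computed and made public in $O(\lambda n)$ rounds. It is connected and spans $V$, so all identifiers are now public.

If an edge of some cut of $G$ is missing from $H$, then its endpoints are connected in every $F_j$, and so $H$ has at least $\lambda$ edges in that cut. In other words, a cut with fewer than $\lambda$ edges in $H$ has exactly the same edges in $G$.

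Every node locally computes the same tree $T_0$ for $H$, as in (T2), contracts its edges of capacity at least $\lambda$, and roots the resulting tree. The bags are the sets of nodes that were merged. For $i$ other than the root, $V_i$ is one side of a tree edge of capacity less than $\lambda$. Therefore $|\partial_i|<\lambda$ and $\partial_i\subseteq E(H)$. An edge between different bags belongs to some $\partial_i$, so it is public.

It remains to inform the leaders. Let $v$ be a node that is not a leader. By (T2) and Menger's theorem, $H$ contains $\lambda$ edge-disjoint simple paths from $v$ to its leader. The paths may leave the bag, and they are public because $H$ is. After learning the identifiers of its neighbors, $v$ writes its neighborhood as an $n$-bit vector. It splits the vector into packets of $B=\lceil\log n\rceil$ bits, and assigns $\lceil n/(\lambda B)\rceil$ packets to each path.

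An edge lies on at most one path of each node $v$, so it carries at most $n\lceil n/(\lambda B)\rceil$ packets in total. Each path has length less than $n$. By (T3), there is a schedule of length $O(n+n^2/(\lambda\log n))$. A shortest schedule can be found from public information, so all nodes compute the same one and execute it. The packets need no headers, since the schedule identifies them.
\end{proof}

\subsection{Minimum Vertex Cover and Optimal Coloring}

We treat both problems as labeling problems. A labeling is \emph{valid} if the two endpoints of every edge receive an allowed pair of labels. For vertex cover, the labels are $0$ and $1$, every pair except $(0,0)$ is allowed, and the cost is the total weight of the nodes labeled $1$. For $q$-coloring, with $q\leq n$, the labels are $[q]$, the allowed pairs are the unequal ones, and the cost is $0$.

Fix a $\lambda$-decomposition, and let $Z_i$ be the set of nodes of $V_i$ that touch $\partial_i$. A \emph{partial solution} for $i$ is a valid labeling of $G[V_i]$. Its \emph{record} consists of its restriction to $Z_i$ and its cost. An \emph{environment} for $i$ assigns a label $\eta_e$ to each edge $e\in\partial_i$. A partial solution, or its record, \emph{fits} $\eta$ if for each $e\in\partial_i$, the label of the endpoint of $e$ in $V_i$ forms an allowed pair with $\eta_e$.

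\begin{definition}
A \emph{table} for $i$ is a set of records of partial solutions for $i$ with the following property. Whenever a partial solution fits an environment, some record in the set fits that environment and has no larger cost.
\end{definition}

For coloring, the next claim is the rank argument of Jansen and Nederlof~\cite{JN19}.

\begin{claim}\label{claim:small}
Every table for $i$ has a subset of size at most $2^{|\partial_i|}$ that is also a table for $i$.
\end{claim}

\begin{proof}
For vertex cover, keep one cheapest record for each labeling of $Z_i$ that occurs, and note that $|Z_i|\leq|\partial_i|$.

For coloring, let $v_e$ be the endpoint of $e\in\partial_i$ in $V_i$. Associate with a record $\phi$ the real polynomial
\[
P_\phi(\eta)=\prod_{e\in\partial_i}\bigl(\phi(v_e)-\eta_e\bigr).
\]
The record fits $\eta$ exactly when $P_\phi(\eta)\neq0$. These polynomials are multilinear in $|\partial_i|$ variables, so they span a space of dimension at most $2^{|\partial_i|}$. Keep a set of records whose polynomials form a basis of this space. If $P_\phi(\eta)\neq0$ for some record of the table, then some basis polynomial is also nonzero at $\eta$.
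\end{proof}

Suppose that we have a table for each child $j$ of $i$. Call an edge of $G[V_i]$ \emph{new} if it does not lie inside $V_j$ for any child $j$. A new edge has both endpoints in $X_i\cup\bigcup_j Z_j$, and it either lies inside $X_i$ or joins different bags. A \emph{combination} consists of a labeling of $X_i$ and one record from the table of each child, such that every new edge receives an allowed pair.

Since $Z_i\subseteq X_i\cup\bigcup_jZ_j$, a combination determines a record for $i$, whose cost is the cost on $X_i$ plus the costs of the chosen records. All of this can be computed from $G[X_i]$, the edges between bags, the weights, and the tables of the children.

\begin{claim}\label{claim:combine}
The records of all combinations form a table for $i$.
\end{claim}

\begin{proof}
Given a combination, extend each chosen record to a partial solution for its child. This gives a partial solution for $i$ whose record is that of the combination.

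Now let $\phi$ be a partial solution for $i$ that fits $\eta$. We modify it for one child $j$ at a time. Define an environment $\eta'$ for $j$ as follows. For $e\in\partial_j$, if the endpoint of $e$ outside $V_j$ lies in $V_i$, let $\eta'_e$ be its current label. Otherwise $e\in\partial_i$, and we let $\eta'_e=\eta_e$. The current labeling of $V_j$ fits $\eta'$. Replace it by a partial solution of no larger cost that fits $\eta'$ and whose record is in the table of $j$. The labeling of $V_i$ remains valid and still fits $\eta$.

After all children are handled, the labeling comes from a combination. The record of that combination fits $\eta$ and costs no more than $\phi$.
\end{proof}

The tree may have $\Omega(n)$ levels, so we cannot afford a broadcast for every bag. We avoid this by making the small bags public.

\begin{proofof}{Theorem~\ref{thm:upper}}
Apply Lemma~\ref{lem:collect} with $\lambda=\lceil\frac12\log n\rceil$, which takes $O(n^2/\log^2 n)$ rounds. Call a bag \emph{small} if it has at most $\sqrt n$ nodes, and \emph{large} otherwise. There are at most $\sqrt n$ large bags. Make public all node weights and all edges inside small bags, in $O(n^{3/2})$ rounds.

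We compute tables for the bags one after another, children before parents, using Claim~\ref{claim:combine} followed by Claim~\ref{claim:small}. Each table has at most $2^{\lambda-1}\leq\sqrt n$ records of $O(\log n)$ words each, which is $O(n)$ words in total. For a small bag, all the required information is public, so every node computes the same table without communicating. For a large bag, the leader computes the table and makes it public in $O(n)$ rounds. Whoever computes a table also stores, for each of its records, the first combination that produced it.

No edges leave the set $V_i$ of the root. Its table is therefore empty if $G$ has no valid labeling, and otherwise consists of one record of optimal cost. In the latter case we select this record and go over the bags again, parents before children. The combination stored for the selected record of $i$ gives the labels of $X_i$ and selects a record for each child. For a small bag, all nodes know this combination. For a large bag, the leader makes it public, using one word per node of $X_i$ and one word per child. The result is a valid labeling of optimal cost. The two passes take $O(n^{3/2})$ rounds.

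One execution of the two passes gives a minimum weight vertex cover, and its complement is a maximum weight independent set. For coloring, we perform a binary search over $q\in[n]$, keeping the same decomposition throughout. The $O(\log n)$ executions take $O(n^{3/2}\log n)$ rounds, so the total remains $O(n^2/\log^2 n)$.
\end{proofof}

\subsection{Coloring with Many Colors}

For deciding $q$-colorability with $3\leq q\leq\sqrt{n/\log n}$, the lower bound of~\cite{CKP17} is $\Omega(n^2/(q\log n+\log^2 n))$. Its dependence on $q$ is also tight.

\begin{theorem}\label{thm:many}
For $3\leq q\leq\sqrt{n/\log n}$, there is a deterministic CONGEST algorithm that finds a $q$-coloring, or reports that none exists, in $O(n^2/(q\log n+\log^2 n))$ rounds.
\end{theorem}

\begin{proof}
For $q\leq\log n$, use Theorem~\ref{thm:upper}. Otherwise, apply Lemma~\ref{lem:collect} with $\lambda=q$. This takes $O(n^2/(q\log n))$ rounds, since $q^2\leq n/\log n$. If some leader finds that its bag is not $q$-colorable, then neither is $G$. Otherwise, the leaders make $q$-colorings of their bags public, in $O(n)$ rounds in total.

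We claim that these colorings become a $q$-coloring of $G$ after a suitable shift modulo $q$ is added in each bag. This is the classical reason why color-critical graphs are highly edge-connected. We prove it for the bags of every connected subgraph of the tree, by induction on their number. Remove one tree edge from the subgraph, and choose shifts for the two parts by induction. Fewer than $q$ edges of $G$ join the two parts. Each of them rules out one value of a further shift that is applied to the whole second part, so some value remains.

The colorings and the edges between bags are public, so all nodes find the same shifts locally.
\end{proof}

\section{One More Color Gives a Subquadratic Algorithm}\label{sec:threshold}

The next theorem shows that $2q-2$ cannot be replaced by $2q-1$ in Theorem~\ref{thm:lower}, and that $2-\eps$ cannot be replaced by $2$ in Theorem~\ref{thm:approx}.

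\begin{theorem}\label{thm:threshold}
There is a deterministic CONGEST algorithm that computes a $(2\chi-1)$-coloring of any graph in $O(n^{8/5})$ rounds, without being given $\chi$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:collect} with $\lambda=\lceil n^{2/5}\rceil$. Call a bag large if it has more than $n^{3/5}$ nodes, and let $L\leq n^{2/5}$ be the number of large bags. Make public the at most $n^{8/5}$ edges inside the other bags. So far we have used $O(n^{8/5})$ rounds. If $L=0$, then all of $G$ is public and we are done.

Otherwise, as long as some component of the tree contains two large bags, delete a tree edge on the path between them. After $L-1$ deletions, each component contains exactly one large bag. Call the union of the bags of a component a \emph{region}. The leader of the large bag knows the graph induced by its region, since every edge of that graph lies inside the large bag or is public.

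An edge between different regions belongs to the cut $\partial_i$ of a deleted tree edge. Hence there are fewer than $\lambda L=O(n^{4/5})$ such edges. Let $W$ be the set of their endpoints. The graph $G[W]$ has $O(n^{8/5})$ edges, and we make it public.

Each leader of a large bag colors its region optimally with the odd colors $1,3,5,\ldots$, and these colors are made public in $O(n)$ rounds. All nodes compute the same optimal coloring $\psi$ of $G[W]$ with the even colors $0,2,4,\ldots$. As in the hiding trick of~\cite{CdG24}, we discard one color class. A node $v\in W$ with $\psi(v)\neq0$ outputs $\psi(v)$, and every other node outputs its odd color.

All outputs lie in $[2\chi-1]$. Two neighbors with even outputs differ because $\psi$ is proper. An edge between regions lies in $G[W]$, so at least one of its endpoints has an even output. Thus two neighbors with odd outputs are in the same region, and they differ as well.
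\end{proof}

\noindent\textbf{Remark:}
If $2\chi$ colors are allowed, one can use Lemmas 3 and 4 of~\cite{Cen26} with $\eps=n^{-1/3}$ instead. In $O(n^{4/3}\log n)$ rounds, they collect each part of a partition at a leader and find $O(n^{2/3})$ nodes that cover all edges between parts. These nodes can be given a palette of their own. Saving the last color in our proof requires $W$ to contain both endpoints of every such edge.

\section{Discussion}

The round complexity of minimum vertex cover, maximum independent set and optimal coloring in the CONGEST model is now known up to a constant factor. For graphs of constant chromatic number $q\geq3$, we also know exactly how many colors make the coloring problem as hard as the exact one.

Above this threshold there is a wide gap. For $5$-coloring a $3$-colorable graph, the lower bound of~\cite{CdG24} is $\Omega(\sqrt n)$ and our upper bound is $O(n^{8/5})$. Is this problem super-linear? More generally, how does the exponent decrease as the number of colors grows?

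Two questions concern non-constant $q$. We have not tried to optimize the factor $q^{14}$ in Theorem~\ref{thm:lower}, and we do not know the right dependence on $q$ for $(2q-2)$-coloring. In Theorem~\ref{thm:many}, the restriction $q\leq\sqrt{n/\log n}$ comes from the cost of making the sparse certificate public, and it would be interesting to know whether the same bound holds for larger $q$.

\end{document}
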